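# Greedy Linear-Time Constituency Parsing in Which Each Mistake Costs at Most One Span

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic oracle tells a greedy parser how to continue after a mistake, but does not limit what the mistake costs. In the span-based system of Cross and Huang (2016), one wrong action can destroy every bracket except the root. We give a greedy two-pass system that takes $O(n)$ steps on every run and never gets more spans wrong than it takes wrong actions. The same inequality holds for excess risk under every distribution of gold trees, so a Bayes-optimal action classifier yields a minimum-risk parser for span Hamming loss. The system has an $F_1$-optimal dynamic oracle that runs in amortized $O(1)$ time. Its product of steps and cost per mistake is $O(n)$, which is optimal. That product is $\Omega(n^2)$ for oracles that inspect one right boundary at a time, and $\Omega(n\log n)$ for decomposable systems with boundedly many actions whose oracle accepts every optimal action. Time bounds count a classifier call as one operation, and the constants are large.

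## 1 Introduction

Greedy transition-based parsers are fast because they make $O(n)$ local decisions and never revisit them. Their best-known weakness is that one bad decision can spoil much of the tree (McDonald and Nivre, 2007; Lê and Fokkens, 2017).

Dynamic oracles address this by training the parser to recover. Cross and Huang (2016) gave one for constituency parsing that is optimal for $F_1$ and takes amortized constant time. Even an optimal oracle, however, can only salvage what is left. Let the gold constituents be $(0,n)$ and $(1,3),(1,4),\dots,(1,n)$. If their parser wrongly combines the first two words and then follows the oracle perfectly, it recovers only the root, and its $F_1$ is $2/n$. Chart parsers avoid such commitments by scoring all $\Theta(n^2)$ spans.

We show that a linear-time parser need not pay this price. Our parser looks for every constituent twice, once from each endpoint. A tree has no more constituents than endpoints to which they can be assigned, so losing many constituents takes equally many mistakes. The main difficulty is to carry out all these searches with $O(n)$ questions when the answers are unreliable. We do so with a self-adjusting search tree in which earlier answers affect the cost of a search but never what it can find.

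Our contributions are as follows.

- A greedy system with $O(n)$ actions, each answering a question about at most four word boundaries (Sections 2 and 3). It runs in $O(n)$ time for a fixed label set and unit-cost classifier calls. It is not left-to-right incremental.
- A proof that its excess Hamming risk is at most the total classification regret of its actions, for every distribution of gold trees. In particular, $e$ mistakes give at most $e$ wrong spans (Section 4).
- An amortized $O(1)$ dynamic oracle that names one action optimal for precision, recall and $F_1$ (Section 4).
- Lower bounds showing that this trade-off is optimal up to a constant and unattainable by two standard kinds of oracle (Section 6).
- A linear-time dependency parser with at most two wrong heads per mistake when the gold tree is projective, or $k$-planar for fixed $k$ (Section 6).

## 2 Parsing System

A sentence has $n\ge2$ words and boundaries $0,\dots,n$. Spans $(i,j)$ and $(i',j')$ *cross* if $i<i'<j<j'$, or the same holds with their roles exchanged. As in Cross and Huang (2016), a label is a nonterminal or a unary chain. A tree $t$ gives each span $b$ a value $t(b)$, which is a label or the null value $\bot$. Its *constituents* are the spans with $t(b)\ne\bot$. They are pairwise noncrossing and include the root $(0,n)$, so there are at most $2n-1$ of them.

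Each action answers one of the questions in Table 1.

| Question | Meaning | Actions |
|---|---|---|
| $\mathsf{end}(j,I)$ | Does a constituent end at $j$ and start in the interval $I$? | yes, no |
| $\mathsf{start}(i,I)$ | Does a constituent start at $i$ and end in the interval $I$? | yes, no |
| $\mathsf{duel}(b,b')$ | Which of these crossing spans is a constituent? | $b$, $b'$, neither |
| $\mathsf{label}(b)$ | What is the value of $b$? | a label, or $\bot$ if $b$ is not the root |

*Table 1: The questions. Their correct answers do not depend on earlier actions.*

Let $M$ be the power of two with $n<M\le2n$. A *pass* treats *lines* $0,\dots,n$ in order. On each line it first asks about the whole interval $[0,M)$ of *positions*.

- After a no, it abandons the interval.
- After a yes on a single position, it *reports* that position.
- After any other yes, it splits the interval as described in Section 3, and searches the left part and then the right part.

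On a treated line, therefore, each position is either reported or lies in an interval that received a no. The pass stops early if, at the end of a line, it has received more than
$$B=4C_3M+4n$$
yes answers in total, where $C_3$ is the constant of Lemma 3. It is *complete* if it treats every line.

The parser keeps a set of candidate spans, initially just the root, and runs five stages.

1. **End pass.** Line $j$ asks questions $\mathsf{end}(j,\cdot)$. Reporting $i<j$ makes $(i,j)$ a candidate.
2. **Start pass.** Line $i$ asks questions $\mathsf{start}(i,\cdot)$. Reporting $j$ with $i<j\le n$ makes $(i,j)$ a candidate.
3. **Fallback,** only if the start pass is incomplete. Run the shift and combine moves of Cross and Huang from the stack $[0,1]$. With top span $(i,j)$, first make $(i,j)$ a candidate if the start pass did not treat line $i$. Stop at the root. Otherwise shift (push $j+1$) if $i=0$, and combine (delete $i$) if $j=n$. In the remaining case ask $\mathsf{end}(j,[0,i))$, combining on yes and shifting on no.
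4. **Duels.** Scan the candidates by increasing start, breaking ties by decreasing end, with a stack of nested spans. For the next candidate $b=(i,j)$, pop and keep all spans ending at or before $i$. While $b$ survives and the top span $b'$ ends before $j$, the two cross: ask $\mathsf{duel}(b,b')$ and discard whichever of them the answer does not name. Push $b$ if it survives. At the end, keep the rest of the stack.
5. **Labels.** Ask $\mathsf{label}(b)$ for each kept span. All other spans get $\bot$.

The kept spans are noncrossing and include the root, so every run produces a tree. No question is repeated within a stage.

For example, *Meet Ann 's son 's dog* has noun phrases $(1,3)$, $(1,5)$ and $(1,6)$. Wrongly combining *Meet Ann* in the original system loses all three. Here, wrongly denying that anything starts at boundary 1 loses none, because the end pass finds them on lines 3, 5 and 6.

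## 3 Self-Adjusting Span Search

Always splitting at the midpoint can cost about $\log n$ questions per constituent. To remove this factor, we learn split points from earlier lines.

### 3.1 The Guide

A *$k$-block* is an interval $[a2^k,(a+1)2^k)$ of positions, with $a$ an integer. A *$k$-window* is such an interval of lines. Write $v(x)$ for the exponent of the largest power of two dividing $x$.

The *guide* is a binary tree of intervals with root $[0,M)$. Each internal node has an integer *rank* and is divided into two children at its *cut*. Every leaf is a block. Each pass begins with a guide consisting of one leaf.

The search splits an internal node at its cut. It splits leaves, and intervals inside leaves, at their midpoints. After line $j$, the guide is updated in three steps.

- **U1 (promote).** Decrease by one the rank of every internal node that received a yes.
- **U2 (grow).** Consider each leaf that received a yes and is a $k$-block with $k\ge1$. If it is the root, or its parent now has rank at most $k$, make it an internal node of rank $k$, with its two halves as leaves.
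- **U3 (rebuild).** Let $\ell=v(j+1)$. Remove all internal nodes of rank at most $\ell$, leaving a left-to-right sequence of subtrees called *pieces*. Replace the pieces that are leaves of size less than $2^\ell$ by the $\ell$-blocks they tile, as new leaves. Join the resulting pieces by a binary tree of minimum height, and give its new nodes rank $\ell+1$.

**Lemma 1.** *The update is well defined and has the following properties.*

*(a) Ranks never decrease along a downward path, and are positive between lines.*

*(b) The endpoints and cut of a node of rank $r\ge1$ are multiples of $2^{r-1}$.*

*(c) In a pass with $Y$ yes answers, U3 removes at most $Y$ internal nodes in total and builds at most $Y$.*

*Proof.* We prove (a) and (b) by induction. If a node receives a yes, so does its parent. Hence U1 preserves the order of ranks, and it clearly preserves (b). U2 preserves both by construction.

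The nodes removed by U3 therefore form a top part of the guide. Each remaining piece is a leaf or has a root of rank at least $\ell+1$. By (b), all pieces except the small leaves have endpoints divisible by $2^\ell$, so the small leaves tile whole $\ell$-blocks. The new nodes thus satisfy (a) and (b), and no node of rank 0 remains.

For (c), give each internal node the potential $v(\text{cut})+2-\text{rank}$, which is at least 1 by (b). U1 and U2 together add at most one unit per yes. In U3, the cut of each removed node either disappears or reappears with a larger rank, and no other cuts are created. So U3 lowers the total potential by at least the number of removed nodes, and it builds no more nodes than it removes. The initial potential is 0. ∎

### 3.2 Bounding the Search

**Definition 1 (sparse set).** A set $T\subseteq[0,M)^2$ of (position, line) pairs is *$\kappa$-sparse* if, whenever the positions are partitioned into $a$ intervals and the lines into $b$ intervals, $T$ meets at most $\kappa(a+b)$ of the resulting rectangles.

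**Lemma 2.** *A set of noncrossing spans is 3-sparse, whichever endpoint is taken as the line.*

*Proof.* Overlay the two partitions to get $p\le a+b$ intervals. Map each span to the pair $(\alpha,\beta)$ of intervals containing its endpoints. This pair determines its rectangle. At most $p$ pairs have $\alpha=\beta$. The pairs with $\alpha<\beta$ are noncrossing spans on $p$ points, so there are at most $2p$ of them. ∎

**Definition 2 (hit).** A yes answer for interval $I$ on line $j$ is a *hit* for $T$ if $T$ meets $I\times\{j\}$.

The next lemma says that once a pass is long, no single tree can justify much more than a quarter of its yes answers.

**Lemma 3.** *For every $\kappa$ there is a constant $C_\kappa$ with the following property. For every sequence of answers and every $\kappa$-sparse $T$, a pass with $Y$ yes answers, complete or not, has at most $Y/4+C_\kappa M$ hits for $T$.*

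*Proof.* Let $S_k$ count the squares ($k$-block) $\times$ ($k$-window) that meet $T$. Then $S_k\le2\kappa M/2^k$.

Call a hit *primary* if its interval is an internal node, or a leaf that grows after that line. Its *order* is the rank given to that node at creation. Let $H_r$ count the primary hits of order $r$. A node created with rank $r$ receives at most $r$ yes answers while internal, since its rank then reaches 0 and U3 removes it.

*Nodes created by U2.* A node created with rank $r$ is an $r$-block $K$. Let $W$ be the $r$-window containing the line after which it grows. The node is removed by the end of $W$, when $\ell\ge r$.

Its midpoint remains a cut until the end of $W$, because U3 erases only cuts not divisible by $2^\ell$. Hence $K$ grows at most once in $W$. Each square $K\times W$ meeting $T$ accounts for at most $r+1$ hits, for a total of at most $(r+1)S_r$.

*Nodes created by U3.* Nodes of initial rank $r$ are built when $\ell=r-1$, just before an $(r-1)$-window $W$. They are gone at the end of $W$, when $\ell\ge r$.

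Suppose this rebuild creates $s\ge1$ nodes, and $T$ meets $K\times W$ for exactly $q$ of the $(r-1)$-blocks $K$. Every piece is a union of such blocks. So a new node that is ever hit is built as an ancestor of one of at most $q$ pieces.

The joining tree has height $D$ with $2^D\le2s$. For any integer $h\ge0$, its lowest $h$ levels of internal nodes contain at most $qh$ such ancestors. Its other levels contain at most $2^{D-h}\le2s/2^h$ nodes. Each node is hit at most $r$ times.

Let $s_r$ be the total number of nodes built by U3 with rank $r$. For any integers $h_r\ge0$, the two cases give
$$H_r\le(r+1)S_r+r\bigl(h_rS_{r-1}+2s_r2^{-h_r}\bigr).\tag{1}$$
By Lemma 1(c), $\sum_rs_r\le Y$.

*Other hits.* Every other hit is on a $k$-block contained in a leaf. At most $S_0$ of them have $k=0$.

Fix $k\ge1$, and let $X_k$ be the set of lines with such a hit. On one of these lines, the containing leaf is a $k'$-block with $k'\ge k$, and it is also hit. If the leaf grows, this is a primary hit of order $k'$. If it does not, its parent has rank above $k'$ and is hit. Either way the line has a primary hit of order at least $k$, so
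$$|X_k|\le\sum_{r\ge k}H_r.$$

If $X_k$ is nonempty, partition the lines into $|X_k|$ intervals, each containing one line of $X_k$, and partition the positions into $k$-blocks. Distinct hits on $k$-blocks in these lines lie in distinct rectangles. By sparsity there are at most $\kappa(|X_k|+M/2^k)$ of them.

*Total.* Summing over $k$, the number of hits is at most
$$S_0+\kappa M+\sum_{r\ge1}(1+\kappa r)H_r.$$
Substitute (1) with $h_r=\lceil\log_2(8r(1+\kappa r))\rceil$. The terms containing $s_r$ sum to at most $Y/4$. The remaining terms sum to at most $C_\kappa M$, where
$$C_\kappa=3\kappa+2\kappa\sum_{r\ge1}(1+\kappa r)(r+1+2rh_r)\,2^{-r}<\infty.\qquad∎$$

## 4 Dynamic Oracle

### 4.1 Preliminaries and Notations

**Definition 3 (loss).** The loss $\Delta(t,t_G)$ of a tree $t$ against the gold tree $t_G$ is the number of spans $b$ with $t(b)\ne t_G(b)$.

Precision, recall and $F_1$ are computed on brackets as usual, with each unary chain expanded into its brackets.

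**Definition 4 (pending span).** During the fallback, with stack $\sigma\mid i\mid j$, a span $(p,q)$ is *pending* if $p\ge j$, or if $p$ is on the stack and $q\ge j$.

Initially all spans are pending, and finally only the root is. A move removes the top span from the pending set. In addition, a shift removes the pending spans $(p,j)$ with $p<i$, and a combine removes the spans $(i,q)$ with $q>j$. No span becomes pending again.

**Definition 5 (discarded span).** A non-candidate is *discarded* when it lies in an interval that receives a no in the start pass, or when it ceases to be pending. A candidate is discarded only by a duel.

A span reaches stage 5 exactly when it is never discarded. Indeed, if the start pass treats its line, it becomes a candidate or is discarded by the end of that line, and the fallback cannot add it. If not, the fallback runs and either makes it a candidate or removes it for good from the pending set.

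### 4.2 Structural and Label Oracles

The oracle $\mathit{dyna}(c)$ returns the true answer, according to $t_G$, to the question asked in configuration $c$. Any other action is a *mistake*.

**Theorem 1 (optimality).** *From any configuration, following $\mathit{dyna}$ simultaneously maximizes precision, recall and $F_1$, and minimizes $\Delta$, over all reachable trees.*

*Proof.* We first check that following the oracle never newly discards a gold constituent. This is immediate for the passes and the duels.

In the fallback, the top span is a candidate or has already been discarded, and forced moves remove nothing else. A true no means that no $(p,j)$ with $p<i$ is gold, so shifting is safe. A true yes means that some such span is gold. That span crosses every $(i,q)$ with $q>j$, so combining is safe.

Following the oracle therefore gives the gold value to every span that is not yet labeled or discarded. All other spans have the same value in every reachable tree. So the result contains every correct bracket of any reachable tree, and its wrong brackets occur in all of them. The four claims follow. ∎

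### 4.3 Correctness

The gold tree is generally not determined by the sentence, so even the best classifier makes mistakes. We want to charge the parser only for the avoidable ones.

Fix a sentence, a distribution $P$ over its gold trees, and a run. At step $s$, let $a_s$ be the action taken and $o_s$ the true answer, which is random under $P$. The *regret* of the step is
$$\rho_s=\max_aP(o_s=a)-P(o_s=a_s)\ \ge0.$$

**Theorem 2 (main theorem).** *For every distribution $P$ and every run with output $t$,*
$$\mathbb E_P\,\Delta(t,t_G)-\min_{t'}\mathbb E_P\,\Delta(t',t_G)\ \le\ \sum_s\rho_s,$$
*where $t'$ ranges over all trees.*

*Proof.* Let $p_b=P(t_G(b)\ne\bot)$. Let $m_b=\max_XP(t_G(b)=X)$, where $X$ ranges over the labels and $\bot$. Every tree has expected loss at least $\sum_b(1-m_b)$. The left-hand side is therefore at most $\sum_bg_b$, where
$$g_b=m_b-P\bigl(t_G(b)=t(b)\bigr).$$
We charge these terms to steps, using no step's regret twice.

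*Labels.* If $b$ reaches stage 5, then $g_b$ equals the regret of its label step. Otherwise $t(b)=\bot$. Since $\bot$ has probability $1-p_b$ and each label has probability at most $p_b$,
$$g_b\le\max(0,\,2p_b-1).$$
It remains to pay $2p_b-1$ for each *majority* span, meaning one with $p_b>1/2$, that misses stage 5. No two majority spans cross, because they occur together in some tree.

*Duels.* If a duel discards a majority span $b$, the answer given has probability at most $1-p_b$. Its regret is thus at least $2p_b-1$. A duel involves at most one majority span.

Let $F$ be the set of majority spans that never become candidates. There are two cases.

*Both passes are complete.* Every $(i,j)\in F$ is either the longest member of $F$ ending at $j$ or the longest starting at $i$. Otherwise $F$ would contain $(i',j)$ and $(i,j')$ with $i'<i<j<j'$, and these cross.

Assign $(i,j)$ to line $j$ of the end pass in the first case, and to line $i$ of the start pass otherwise. No line is assigned two spans.

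A span $b\in F$ was not reported on its assigned line, so it lies in an interval that received a no there. The true answer to that question is yes with probability at least $p_b$. That step therefore has regret at least $2p_b-1$.

*Some pass is incomplete.* That pass received $Y>B$ yes answers. A yes at step $s$ has regret at least $1-2P(o_s=\text{yes})$. The sum of $P(o_s=\text{yes})$ over these $Y$ steps is the expected number of hits for the constituents of $t_G$.

The run is fixed, so Lemmas 2 and 3 apply to it for every value of $t_G$. The regret of this pass is therefore at least
$$Y-2\left(\frac Y4+C_3M\right)=\frac Y2-2C_3M>2n.$$
This pays for all of $F$, since $|F|\le2n-1$ and each $g_b\le1$. ∎

**Corollary 1.** *A run with $e$ mistakes has $\Delta(t,t_G)\le e$. If unary chains have length at most $\lambda$, then*
$$1-F_1\le\frac{2\lambda e}{|t|+|t_G|},$$
*where $|t|$ counts brackets.*

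*Proof.* Take $P$ concentrated on $t_G$, so that $\rho_s$ is the indicator of a mistake. Each wrong span contributes at most $2\lambda$ brackets to the symmetric difference of $t$ and $t_G$. ∎

**Corollary 2.** *Consider any distribution of sentences and trees, and any possibly randomized classifier that sees only the sentence and its own history. The parser's excess risk for $\Delta$, over the best possible parser, is at most the expected total regret along its own runs. In particular, always giving a most probable answer attains the minimum risk.*

*Proof.* Given the sentence, the run is independent of the gold tree. Apply Theorem 2 to the conditional distribution and take expectations. ∎

Up to a term that the classifier cannot improve on a given question, this bound counts disagreements with the oracle on the parser's own runs. Those are the examples that training with exploration collects. No factor depending on $n$ multiplies them.

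### 4.4 Implementation and Complexity

**Theorem 3.** *Every run has $O(n)$ actions. With a fixed label set and unit-cost classifier calls, it takes $O(n)$ time. The oracle takes amortized $O(1)$ time per action.*

*Proof.* A line has fewer than $2M$ questions, so a pass receives $Y\le B+2M$ yes answers. Each yes produces at most two further questions, so the pass asks at most $n+1+2Y=O(n)$ questions. The fallback makes $2n-2$ moves. There are thus $O(n)$ candidates, and each duel discards at least one. This bounds the number of actions.

U1 and U2 take constant time per yes. By Lemma 1(a), U3 finds the nodes to remove by a search from the root. By Lemma 1(c), all rebuilds take $O(n+Y)$ time. Radix sort orders the candidates and removes duplicates in linear time.

For the oracle, radix-sort the gold constituents by line and position, once for each pass. On any line, the left ends of the queried intervals never decrease, so one pointer moving through that line's sorted list answers all its questions. A fallback question needs only the smallest gold start for the given end. One merge of the sorted candidates with the sorted gold constituents prepares all duel and label answers. The total time is $O(n)$, and a run has more than $n$ actions. ∎

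## 5 Related Work

Goldberg and Nivre (2012, 2013) introduced dynamic oracles and the decomposability property behind the simplest ones. The oracle of Cross and Huang (2016) was followed by oracles for top-down and in-order parsing (Fernández-González and Gómez-Rodríguez, 2018) and for discontinuous parsing (Coavoux and Cohen, 2019). These results identify the best continuation of a run. They do not bound the cost of a mistake by a constant. Non-monotonic systems (Honnibal et al., 2013) allow some mistakes to be repaired.

Lê and Fokkens (2017) distinguish errors that a wrong decision forces directly from further wrong decisions that it induces. Our theorem bounds the first kind. As for the second, a mistake here cannot change the correct answer to any question, but it can change which questions are asked.

The imitation-learning bound of Ross et al. (2011) contains a factor for the worst increase in cost caused by one action. The example in Section 1 makes that factor linear in $n$. Encoding the whole tree with an error-correcting output code (Dietterich and Bakiri, 1995) would limit the cost of mistakes, but code bits are not questions about spans, and the argument gives no excess-risk bound for uncertain gold trees. The closest analogue of Theorem 2 is the error-correcting tournament of Beygelzimer et al. (2009), which achieves a constant regret ratio for $k$-class classification with $O(\log k)$ computation. We know of no earlier linear-time parser with such a guarantee.

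Minimum-risk parsing goes back to the cubic algorithm of Goodman (1996), and the compatibility of majority spans to Margush and McMorris (1981). Assigning each span to an endpoint at which it is longest is the idea behind the pointing parser of Nguyen et al. (2020), which computes quadratically many scores. Roark and Hollingshead (2008) prune charts with start and end classifiers. Descending through sets predicted to contain a positive item is the principle of probabilistic label trees (Jasinska et al., 2016).

The guide borrows from self-adjusting search trees (Sleator and Tarjan, 1985) and from rebuilding on a binary schedule (Bentley and Saxe, 1980). Lemma 2 is a simple case of the block contraction used by Marcus and Tardos (2004). Linear-cost search on pattern-avoiding sequences is studied by Berendsohn et al. (2024), Dürr et al. (2026) and Cao et al. (2026), the last of whom also count occupied cells at each scale. Those works concern exact searches for given keys. Lemma 3 allows arbitrary answers and abandoned searches, and its small coefficient on $Y$ is what Theorem 2 needs.

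## 6 Comparisons and Extensions

### 6.1 Lower Bounds

Consider any transition system with an oracle, and call an action a mistake if the oracle does not accept it. Let $L$ be the maximum length of a run on $n$ words. Let the *damage* $u$ be the least number such that every run with $e$ mistakes has loss at most $ue$, for every gold tree.

Repeating questions can trade $L$ against $u$, so we compare the product $uL$. If each action is a mistake with conditional probability at most $\varepsilon$, the expected loss is at most $\varepsilon uL$. Table 2 summarizes the results.

| System | $L$ | $u$ | $uL$ |
|---|---|---|---|
| Cross and Huang (2016) | $4n-2$ | $\ge n-2$ | $\Omega(n^2)$ |
| Any system with a one-sided oracle | | | $\ge\lfloor n/2\rfloor^2$ |
| Decomposable, boundedly many actions, permissive oracle | | | $\Omega(n\log n)$ |
| Any system | | | $\ge2n-2$ |
| **This work** | $O(n)$ | $\le1$ | $O(n)$ |

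*Table 2: Steps and damage. The first row follows from the example in Section 1.*

For the lower bounds we use one label, identify trees with sets of spans, and assume $u<\infty$. The *flat* tree contains only the root. An oracle is *one-sided* if its verdict in each configuration depends only on the gold constituents ending at one boundary, determined by that configuration. An oracle that only answers $\mathsf{end}$ questions or classifies single spans is one-sided.

**Proposition 1.** *Every system has $uL\ge2n-2$. With a one-sided oracle, $uL\ge\lfloor n/2\rfloor^2$.*

*Proof.* Take a run that follows the oracle for the flat tree. It must output that tree. Against a gold tree with $2n-1$ constituents, this run has loss $2n-2$ and at most $L$ mistakes.

For a one-sided oracle, some boundary $j$ with $\lceil n/2\rceil\le j<n$ is consulted in at most $L/\lfloor n/2\rfloor$ steps of this run. Let the gold tree consist of the root and all spans ending at $j$. Only those steps can be mistakes, and the loss is $j\ge\lfloor n/2\rfloor$. ∎

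Our oracle names the true answer even when another answer would lose nothing. Cross and Huang instead use the *permissive* oracle, which accepts every action that preserves the best attainable $F_1$. We now show that this difference matters.

Let $A(c)$ and $S(c)$ be the intersection and the union of the trees reachable from configuration $c$. A system is *decomposable* if every tree $t$ with $A(c)\subseteq t\subseteq S(c)$ is reachable from $c$. Their system has this property by their Lemma 2, and ours by the proof of Theorem 1.

**Theorem 4.** *Suppose a decomposable system can produce every tree and has at most $d\ge2$ actions per configuration. With the permissive oracle,*
$$uL\ge\frac{n(\ln n-1)}{d-1}.$$

*Proof.* Call an action *idle* if it leaves $A$ unchanged. We consider only runs of idle actions, along which $A$ is just the root. The flat tree stays reachable, so an idle action is available until the run ends, and the output is flat.

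For an idle action $a$ at $c$, let $K_a=S(c)\setminus S(a(c))$. By decomposability, the best tree reachable from $c$ is $t_G\cap S(c)$. So $a$ is a mistake exactly when $K_a$ meets $t_G$.

*Each $K_a$ has at most $u$ pairwise noncrossing spans.* Take such spans, together with the root, as the gold tree. An idle run through this action makes just one mistake and loses all of them. In particular, $u\ge1$ if $K_a$ is nonempty.

Give the span $(i,j)$ weight $1/(j-i)$. A pairwise crossing family has weight at most 1. To see this, let its shortest member have length $\ell$. Every other member has its own endpoint strictly inside that one, so the family has at most $\ell$ members.

*The spans of $K_a$ crossing a fixed span $z$ have weight at most $u$.* Each has one endpoint inside $z$ and one outside. Order the inside boundaries from left to right. Order the outside boundaries cyclically, beginning just right of $z$. Two such spans cross exactly when their endpoints come in the same strict order on both sides. Crossing is thus comparability in a partial order whose antichains have size at most $u$. By Dilworth's theorem, these spans split into at most $u$ pairwise crossing families.

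*Some idle action has $K_a$ of weight at most $(d-1)u$.* Suppose not. For each non-idle action, mark one span that it adds to $A$. Go through the idle actions and choose an unmarked $b_a\in K_a$ crossing none of the earlier choices. This is possible because each of the other actions, of which there are at most $d-1$, rules out weight at most $u$.

The root and the chosen spans form a tree, which is reachable from $c$ by decomposability. It is not reachable after an idle action $a$, since it contains $b_a$. It is not reachable after any other action, since it lacks the marked span. This is a contradiction.

Always take such a light idle action. In at most $L$ steps, $S$ must lose every span except the root. Their total weight is
$$\sum_{\ell=1}^{n-1}\frac{n+1-\ell}{\ell}\ge n(\ln n-1),$$
and each step removes at most $(d-1)u$. ∎

The same order $n\log n$ arises in covering circle graphs by cliques (Kostochka and Kratochvíl, 1997).

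### 6.2 Dependency Trees

A dependency tree rooted at 0 is *$k$-planar* if its arcs, including those from the root, split into $k$ noncrossing sets. Projective trees have $k=1$.

**Theorem 5.** *For each fixed $k$ there is a greedy dependency parser, running in $O(n)$ time with unit-cost classifier calls, with the following property. If the gold tree is $k$-planar, a run with $e$ wrong answers outputs a tree with at most $2e$ wrong heads. The output need not be $k$-planar, and its root may have several children.*

*Proof.* Run one pass in which line $j$ asks whether word $j$ has its head in a given interval. Use the budget $4C_{6k}M+4n$. Give each word its first reported legal head, or 0 if there is none. Then reattach one word of each cycle to 0. The time bound follows as in Theorem 3.

Applying Lemma 2 to each direction in each of the $k$ sets shows that the gold (head, dependent) pairs are $6k$-sparse. If the pass is incomplete, Lemma 3 gives $e\ge3Y/4-C_{6k}M>n$, and the claim is trivial.

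Otherwise, every word whose line has no mistake gets its gold head, so at most $e$ heads are initially wrong. The cycles are disjoint and each contains a wrong head. Breaking them changes at most $e$ more. ∎

### 6.3 Notes on the Guarantees

We have not optimized constants, and the value of $C_3$ above exceeds 2000. At ordinary sentence lengths, plain midpoint splitting is the sensible choice. It has at most $2n(1+\log_2M)$ hits per tree. With the budget $B=4n(1+\log_2M)+2n$, the proofs of Theorems 1 and 2 apply unchanged and a run has $O(n\log n)$ actions.

The excess-risk bound concerns Hamming loss, and we do not claim that most probable answers maximize expected $F_1$. We report no experiments, and the theorems do not say how accurately a particular network can answer these questions.

## 7 Conclusion and Future Work

A greedy parser can take linearly many actions, keep an optimal constant-time dynamic oracle, and still lose at most one span per mistake. The guarantee extends to excess risk under arbitrary ambiguity, and its trade-off between steps and damage is optimal up to a constant.

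The lower bounds point to two features of the construction. The oracle must do more than inspect one right boundary at a time. In a decomposable system with boundedly many actions, it must also supervise some decisions that have no immediate cost. The natural next questions are whether the constants can be made practical, and whether the same guarantee holds for discontinuous constituents.
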